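# Rectifying Scores with One Smooth Quantile for Minimax Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified conformal prediction (RCP) adapts to the covariate by estimating a single conditional quantile of the conformity score. We ask how accurate conditional coverage can be when this quantile is the only feature of the conditional law that varies smoothly with the covariate. Let the quantile be $s$-Hölder in $d$ covariates, and let each conditional CDF be $r$-Hölder in the score. Among informative rules that threshold the score, the minimax conditional coverage error is $n^{-sq/(2s+dq)}$ with $q=\min(r,2)$, and undersmoothed RCP attains it. Among all informative procedures, it is $n^{-sr/(2s+d)}+n^{-s/d}$ up to logarithmic factors. We attain this rate with a randomized, non-monotone score transformation that keeps exact distribution-free marginal coverage. For every $r>1$, both rates are polynomially faster than the rate for estimating the quantile, and the second is polynomially faster than the first.

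## 1. Introduction

Split conformal prediction gives finite-sample marginal coverage for any conformity score (Papadopoulos et al., 2002). Coverage conditional on the covariate is out of reach without assumptions (Vovk, 2012; Lei & Wasserman, 2014; Barber et al., 2021). It therefore matters which assumptions suffice, and what accuracy they buy.

Plassier et al. (2025) propose *Rectified Conformal Prediction* (RCP), which transforms the score by an estimate of its conditional $(1-\alpha)$-quantile and then calibrates. Its appeal is that the rest of the conditional law need not be learned. Their analysis bounds the coverage error by the estimation error of the quantile. They also show that a kink in the conditional CDFs can produce an error of order $n^{-1/2}$ even when the quantile is known.

This suggests a question. Suppose that the rest of the conditional law *cannot* be learned, because it depends on the covariate in an arbitrary way. How much conditional coverage does one smooth quantile give, and does RCP extract all of it? The answer depends on the smoothness of the conditional CDF in the score, which the kink example leaves at its minimum. Our **contributions** are as follows.

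- We determine the minimax conditional coverage error of rules that threshold the score, a class that contains RCP with every admissible adjustment function. Additive RCP with undersmoothed local polynomial quantile regression is optimal in this class (Section 6).
- We introduce *multilevel rectification*, a split conformal method whose error is polynomially smaller than that of every informative threshold rule as soon as the conditional densities are Hölder continuous (Sections 3 and 4).
- We prove that its rate is optimal, up to logarithmic factors, among all procedures that are more informative than a coin flip. The rate has a phase transition at $r=1+2s/d$ (Section 6).

## 2. Background

Let $X\in[0,1]^d$, let $V=V(X,Y)$ be a fixed real score, and put $p=1-\alpha\in(0,1)$. Write $F_x$ for the CDF of $V$ given $X=x$, and $\tau(x)$ for its $p$-quantile. We observe $n$ i.i.d. pairs $(X_i,V_i)$.

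A *procedure* returns a jointly measurable, possibly randomized set $A(x)\subset\mathbb R$ of accepted scores. Its prediction set is $\mathcal C(x)=\{y:V(x,y)\in A(x)\}$. When $V(x,y)=y$, every prediction set has this form. The oracle set is $A^\star(x)=(-\infty,\tau(x)]$.

**RCP and threshold rules.** Additive RCP fits $\hat\tau$ on $\lceil n/2\rceil$ points. On the remaining $n'$ points it computes the $\lceil p(n'+1)\rceil$-th smallest value $Q$ of $V_i-\hat\tau(X_i)$. It then accepts the scores $v\le\hat\tau(x)+Q$.

We call a procedure a *threshold rule* if $A(x)=\{v:v\le\hat t(x)\}$ for some random $\hat t(x)\in[-\infty,\infty]$. The adjustment functions of Plassier et al. (2025) are increasing in the score, so every version of RCP is a threshold rule.

**Conditional coverage.** We use the classical definition
$$\operatorname{cov}(x)=\mathbb P\big(V\in A(X)\mid X=x\big),$$
where the probability is over the sample, the randomization and the test score. For a class $\mathcal P$ of laws, set
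$$\mathcal E=\sup_{P\in\mathcal P}\mathbb E|\operatorname{cov}(X)-p|,\qquad \Delta=\sup_{P\in\mathcal P}\mathbb P\big(V\in A(X)\triangle A^\star(X)\big).$$

A coin flip that returns $\mathbb R$ with probability $p$, and $\varnothing$ otherwise, has $\mathcal E=0$. For continuous scores it has $\Delta=2\alpha(1-\alpha)$. We fix any $\delta\in(0,2\alpha(1-\alpha))$ and call a procedure *informative* if $\Delta\le\delta$. The coin flip shows that this range of $\delta$ cannot be enlarged.

## 3. Multilevel Rectification

**The one-quantile model.** Fix $s>0$, $r\ge1$ and $L>1$, and let $\ell=\lceil r\rceil-1$. For $r>1$, let $\|g\|_{r-1}$ be the largest of the sup norms of $g,\dots,g^{(\ell-1)}$ and the $(r-\ell)$-Hölder constant of $g^{(\ell-1)}$. For $r=1$, it is the sup norm. Let $\Theta$ be the space of polynomials on $\mathbb R^d$ of degree less than $s$. The class $\mathcal P$ is defined by three assumptions.

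**H1.** $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$.

**H2.** For each $x$ there is $\theta_x\in\Theta$ with $|\tau(z)-\theta_x(z)|\le L\|z-x\|_\infty^s$ for all $z$.

**H3.** Each $F_x$ is continuous. On $[\tau(x)-1/L,\tau(x)+1/L]$ it has a density $f_x\ge1/L$ with $\|f_x\|_{r-1}\le L$.

Apart from H2, the map $x\mapsto F_x$ is only assumed measurable.

*Example 1.* Let $V=\tau(X)+\kappa(X)Z$, where $Z$ is an independent Gaussian variable with $p$-quantile zero and $\kappa$ is any measurable function with values in $[1,2]$. Then H3 holds for every $r$, with $L$ large enough. All quantiles other than $\tau$ may be nowhere continuous in $x$.

**A motivation for the method.** This paragraph is informal. A local estimate of $\tau(x)$ at bandwidth $h$ has bias $h^s$ and noise $\sigma=(nh^d)^{-1/2}$. If it is used as a threshold, the noise passes through the nonlinear function $F_x$ and leaves a coverage error of order $\sigma^{\min(r,2)}$. Data at other covariates cannot reveal this error, since they say nothing about the shape of $F_x$.

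The noise can be made to enter linearly. Start from a pilot threshold $\tilde\tau$, and add $\hat u\,w^{-1}K((v-\tilde\tau)/w)$ to the *probability of accepting* the score $v$. Here $K$ is a kernel and $\hat u$ is an estimated correction. The coverage changes by $(\mathbb E\hat u)\{f_x(\tilde\tau)+O(w^{r-1})\}$. The noise of $\hat u$ now only forces $w\gg\sigma$, so that the acceptance probability changes little.

We make one such correction at each dyadic bandwidth. The correction at bandwidth $h$ has mean of order $h^s$, so it costs $h^s\sigma^{r-1}$. At the two ends of the range $n^{-1/d}\le h\le n^{-1/(2s+d)}$, this cost equals $n^{-s/d}$ and $n^{-sr/(2s+d)}$.

## 4. Implementation of Multilevel Rectification

Let $r>1$ and $\lambda=\log n$. Define
$$h_j=2^{-j}n^{-1/(2s+d)},\qquad \sigma_j=\lambda^3(nh_j^d)^{-1/2},\qquad w_j=\lambda^3\sigma_j,\qquad N_j=\lceil nh_j^d/\lambda^2\rceil,$$
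and let $J$ be the largest $j$ with $w_j^{r-\ell}\le1/\lambda$.

For $1\le k\le\ell$, fix a bounded function $K_k$ supported on $[-1,1]$ such that
$$\int u^{m-1}K_k(u)\,du=k^{-1}\mathbf 1\{m=k\},\qquad 1\le m\le\ell.$$
A polynomial restricted to $[-1,1]$ will do. Put $K_{k,j}(v)=w_j^{-k}K_k(v/w_j)$.

**Local averages.** At a query point $x$, let $B_h=\{z\in[0,1]^d:\|z-x\|_\infty\le h\}$. Let $\psi_h(z)$ be the vector of monomials of degree less than $s$ in $(z-x)/h$. We abbreviate $B_{h_j}$ and $\psi_{h_j}$ to $B_j$ and $\psi_j$.

The fitting half of the sample is divided into $O(\lambda)$ batches of equal size. Each occurrence of $\widehat{\mathbb E}_j$ below is an average over the first $N_j$ points that fall in $B_j$, taken from a previously unused batch.

**The pilot.** Let $\tilde\theta\in\Theta$ minimize the pinball loss at level $p$ on $N_0$ points of $B_0$, taken from the first batch. Put
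$$\tilde\tau(x)=\tilde\theta(x),\qquad W=V-\tilde\theta(X),\qquad \widehat M_j=\widehat{\mathbb E}_j\big[\psi_j(X)\psi_j(X)^\top K_{1,j}(W)\big]\quad(1\le j\le J).$$

**The corrections.** A *run* produces polynomials $u_0=0,u_1,\dots,u_J\in\Theta$. A run of depth $0$ returns zeros. A run of depth $m\ge1$ first performs $\ell$ runs of depth $m-1$, with outputs $u^{(1)},\dots,u^{(\ell)}$. Write
$$U_{1,i}=u_i,\qquad U_{k,i}=u_i^{(1)}\cdots u_i^{(k)}\quad(2\le k\le\ell),$$
$$\Gamma_j(z,v)=\sum_{i=1}^j\sum_{k=1}^\ell\big(U_{k,i}-U_{k,i-1}\big)(z)\,K_{k,i}(v).\tag{1}$$
The run then computes, for $j=1,\dots,J$,
$$u_j=u_{j-1}-\psi_j^\top\widehat M_j^{-1}\,\widehat{\mathbb E}_j\Big[\psi_j(X)\big(\mathbf 1\{W\le0\}+\Gamma_{j-1}(X,W)-p\big)\Big].\tag{2}$$
Each step measures the local coverage error of the current acceptance function and corrects it. Products of independent runs estimate the higher Taylor terms of $F_x$. For $r\le2$ there are no products, and a single run suffices.

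> **Algorithm 1: Multilevel rectification**
>
> **Fitting stage, at each required $x$.**
> 1. Compute $\tilde\theta$, the matrices $\widehat M_j$ and a run of depth $\ell$.
> 2. Let $\Gamma(v)$ be $\Gamma_J(x,v-\tilde\tau(x))$ clipped to $[-\lambda^{-3/2},\lambda^{-3/2}]$. If any step is undefined, take $\tilde\tau(x)=0$ and $\Gamma=0$.
> 3. Set $\Pi(x,v)=p/\lambda+(1-1/\lambda)\big(\mathbf 1\{v\le\tilde\tau(x)\}+\Gamma(v)\big)$.
>
> **Calibration stage, on the other $n'$ points.**
>
> 4. Set $S_i=\xi_i-\Pi(X_i,V_i)$, with independent uniform $\xi_i\in[0,1]$.
> 5. Round $p(n'+1)$ at random to an adjacent integer $\kappa$ with mean $p(n'+1)$. Let $Q=S_{(\kappa)}$, where $S_{(0)}=-\infty$ and $S_{(n'+1)}=\infty$.
>
> **Test stage.**
>
> 6. Draw a new uniform $\xi$ and return $A(x)=\{v:\xi-\Pi(x,v)\le Q\}$.

This is split conformal prediction with the rectified score $\xi-\Pi(x,V)$, which is not monotone in $V$.

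## 5. Related Work

Existing upper bounds for quantile-based conformal methods are governed by the estimation error. The local bound of Plassier et al. (2025) has order $h+(nh^d)^{-1/2}$ when the whole conditional CDF is Lipschitz in $x$. Min et al. (2026) bound the conditional miscoverage of conformalized quantile regression (Romano et al., 2019) by the quantile estimation error plus $n^{-1/2}$. Conrad et al. (2026) obtain a bias–variance bound for localized conformal prediction, and Laplante (2026) works from conditional density estimation rates. In our model, bounds based on estimation error stop at the rate $n^{-s/(2s+d)}$ (Stone, 1982; Chaudhuri, 1991).

Minimax lower bounds are known for other losses. Areces et al. (2024), Isaev et al. (2026) and Ohn (2026) study coverage given the realized sample, and He & Yang (2026) study disagreement with the oracle set. Ohn obtains the regression rate under joint smoothness of the conditional density, and also has to exclude data-free sets. These bounds do not apply to $\operatorname{cov}(x)$, in which sampling noise can cancel.

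Undersmoothing to improve coverage is classical. Goldman & Kaplan (2017) obtain the error $n^{-b/(b+d)}$, with $b\le2$, for two-sided confidence intervals for a conditional quantile. They assume that all nearby quantiles are smooth. Theorem 2 uses the same balance for prediction with a single smooth quantile.

Several of our tools are borrowed. The exchangeability and leave-one-out arguments in Lemma 1 follow Gibbs et al. (2025a,b). Lemma 2 adapts the mixture argument behind the impossibility of distribution-free conditional coverage. The bound for threshold rules ends with a constrained risk inequality in the style of Brown & Low (1996) and Derumigny & Schmidt-Hieber (2023). The construction draws on multilevel telescoping (Giles, 2008) and on unbiased estimation of higher-order Taylor terms (Robins et al., 2008).

## 6. Theoretical Guarantees

Set $q=\min(r,2)$ and
$$\beta_{\rm thr}=\frac{sq}{2s+dq},\qquad \beta_\star=\min\Big\{\frac{sr}{2s+d},\ \frac sd\Big\}.$$
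Constants $c,C>0$ depend only on $(\alpha,s,r,d,L,\delta)$ and the kernels. Rate statements hold for all sufficiently large $n$. We begin with marginal validity, which needs none of H1–H3.

**Theorem 1.** *If the calibration and test pairs are exchangeable given the fitting data, Algorithm 1 has marginal coverage exactly $1-\alpha$.*

Next, let $\hat\tau(x)=\hat\theta(x)$, where $\hat\theta\in\Theta$ minimizes the pinball loss over the fitting points in $B_h$. If there are several minimizers, take the one whose coefficient vector has least norm.

**Theorem 2.** *Assume H1–H3 and take $h=n^{-q/(2s+dq)}$. Additive RCP with this estimate satisfies*
$$\sup_x|\operatorname{cov}(x)-(1-\alpha)|\le Cn^{-\beta_{\rm thr}},\qquad \Delta\le Cn^{-s/(2s+dq)}.$$

**Theorem 3.** *Assume H1–H3 with $r>1$. Algorithm 1 satisfies*
$$\sup_x|\operatorname{cov}(x)-(1-\alpha)|\le(\log n)^Cn^{-\beta_\star},\qquad\Delta\le C/\log n.$$
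*At each $x$, its output equals $(-\infty,\tilde\tau(x)]$ with probability at least $1-C/\log n$.*

The proofs are given in Appendices A.2 and A.3. The lower bounds hold for the weaker, integrated error $\mathcal E$ and do not require marginal validity. To state them, define the probability of a *gross error*,
$$\mathcal G=\sup_{P\in\mathcal P}\mathbb P\big(V\in A(X)\triangle A^\star(X),\ |V-\tau(X)|>1\big).$$

**Theorem 4.** *Let $L\ge L_0(\alpha,r)$. Every informative procedure satisfies:*

*(a) $\mathcal E\ge cn^{-\beta_\star}$;*

*(b) $\mathcal E\ge cn^{-\beta_{\rm thr}}$, if it is a threshold rule;*

*(c) $\mathcal E+\mathcal G\ge cn^{-\beta_{\rm thr}}$.*

The proof is given in Appendix A.4.

**The minimax rates.** Theorems 2–4 give
$$\inf_{\text{informative threshold rules}}\mathcal E\asymp n^{-\beta_{\rm thr}},\qquad cn^{-\beta_\star}\le\inf_{\text{informative procedures}}\mathcal E\le(\log n)^Cn^{-\beta_\star}.$$
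For $r=1$, both exponents equal $s/(2s+d)$, and RCP is optimal among all informative procedures. For every $r>1$,
$$\frac{s}{2s+d}<\beta_{\rm thr}<\beta_\star .$$

Threshold rules gain nothing from smoothness beyond $r=2$, whichever adjustment function or quantile estimator they use. General procedures keep gaining until $r=1+2s/d$. Their error then reaches $n^{-s/d}$, the polynomial approximation error of $\tau$ between neighboring design points. Part (c) shows that improving on RCP has a price: the procedure must sometimes misclassify scores far from the quantile.

| $(s,d,r)$ | Quantile estimation | Threshold rules | All informative procedures |
|---|---|---|---|
| $(2,1,1)$ | $2/5$ | $2/5$ | $2/5$ |
| $(2,1,2)$ | $2/5$ | $2/3$ | $4/5$ |
| $(2,1,3)$ | $2/5$ | $2/3$ | $6/5$ |
| $(2,1,5)$ | $2/5$ | $2/3$ | $2$ |
| $(1,4,2)$ | $1/6$ | $1/5$ | $1/4$ |

*Table 1. Exponents $\beta$ of the optimal rate $n^{-\beta}$. The coverage error can be much smaller than $1/n$.*

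## 7. Conclusion

One smooth quantile gives conditional coverage that is more accurate than any estimate of that quantile, provided the conditional densities are Hölder continuous. Undersmoothed RCP is the best threshold rule, and dropping monotonicity of the score transformation gives a polynomial improvement.

The results concern coverage averaged over the sample, and both methods use known smoothness indices. Algorithm 1 is a theoretical construction: its logarithmic factors are large, and it returns a trivial set with probability of order $1/\log n$. We have not run experiments. Adaptation to $(s,r)$ and the exact logarithmic factor remain open.

## A. Proofs

### A.1 Local polynomial quantile regression

Fix $x$ and $h\le1/2$. Write $\mathbb E_h$ for expectation given $X\in B_h$, and $\|\phi\|_h=\sup_{B_h}|\phi|$. Identify $\theta\in\Theta$ with its coefficient vector in the basis $\psi_h$, and write $|\theta|$ for the Euclidean norm of that vector.

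After rescaling, $B_h$ lies in $[-1,1]^d$ and contains a unit cube with a vertex at the origin. By H1, the norms $|\theta|$, $\|\theta\|_h$ and $(\mathbb E_h\theta(X)^2)^{1/2}$ are therefore equivalent, uniformly in $x$ and $h$. Put
$$\Psi(\theta)=\mathbb E_h\big[\psi_h(X)\{F_X(\theta(X))-p\}\big].$$

**Lemma 1.** *Let $\hat\theta$ be the least-norm pinball minimizer on $N$ i.i.d. points drawn given $X\in B_h$. For $0<h,t\le c$,*
$$\mathbb P\big(|\hat\theta-\theta_x|>C(h^s+t)\big)\le Ce^{-cNt^2},\qquad |\mathbb E\Psi(\hat\theta)|\le C/N.$$

*Proof.* Let $D=\dim\Theta$. Given the covariates, any $D+1$ scores interpolated by a member of $\Theta$ must satisfy a fixed nontrivial linear relation. This has probability zero, since the $F_x$ are continuous. The subgradient condition thus gives $|\widehat\Psi(\hat\theta)|\le C/N$, where
$$\widehat\Psi(\theta)=N^{-1}\sum_i\psi_h(X_i)\big(\mathbf 1\{V_i\le\theta(X_i)\}-p\big).$$

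The sets $\{(z,v):v\le\theta(z)\}$ form a VC class of dimension at most $D+1$. Hence $\mathbb E\sup_\theta|\widehat\Psi-\Psi|\le CN^{-1/2}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). By the bounded differences inequality, this supremum exceeds $t$ with probability at most $Ce^{-cNt^2}$.

For $|g|\le c_0$, with $c_0$ small, H2 and H3 give $g^\top\Psi(\theta_x+g)\ge c|g|^2-Ch^s|g|$. The map $a\mapsto g^\top\Psi(\theta_x+ag)$ is nondecreasing. So for every $g$,
$$|\Psi(\theta_x+g)|\ge c\min(|g|,c_0)-Ch^s.$$
This proves the first claim when $t\ge N^{-1/2}$, and the claim is trivial for smaller $t$.

For the second claim, add an independent point $(X',V')$, and let $\hat\theta^+$ be the minimizer on all $N+1$ points. If $V'-\hat\theta^+(X')\ne0$, then $V'-\hat\theta(X')$ has the same sign. Otherwise some polynomial on the segment from $\hat\theta$ to $\hat\theta^+$ would interpolate the new point. By convexity its loss on the first $N$ points would be at most that of $\hat\theta^+$, so its total loss would be strictly smaller, a contradiction.

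By exchangeability, $\hat\theta^+$ interpolates the new point with probability at most $D/(N+1)$. Consequently,
$$\mathbb E\Psi(\hat\theta)=\mathbb E\big[\psi_h(X')(\mathbf 1\{V'\le\hat\theta^+(X')\}-p)\big]+O(1/N).$$
The expectation on the right is $O(1/N)$, by exchangeability and the subgradient condition for $\hat\theta^+$. ∎

### A.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Given the fitting data, the $n'+1$ rectified scores are exchangeable. They are almost surely distinct because of the uniform variables. The test score therefore has a uniform rank, and the coverage is $\mathbb E\kappa/(n'+1)=p$. ∎

*Proof of Theorem 2.* Put $\sigma=(nh^d)^{-1/2}$, so that $h^s=\sigma^q=n^{-\beta_{\rm thr}}$. Let $\langle u\rangle$ denote $u$ clipped to $[-1,1]$. Set $a(z)=f_z(\tau(z))$ if $r>1$, and $a(z)=1$ if $r=1$. By H3 and boundedness of $F_z$, for all real $u,u'$,
$$F_z(\tau(z)+u+u')=p+a(z)\big(\langle u\rangle+\langle u'\rangle\big)+O\big(|\langle u\rangle|^q+|\langle u'\rangle|^q\big).\tag{3}$$

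**The quantile estimate.** Except with probability $e^{-c/\sigma^2}$, the box $B_h$ contains at least $c/\sigma^2$ fitting points. Condition on their number and apply Lemma 1. With $g=\hat\theta-\theta_x$, we obtain
$$\mathbb E\min(|g|,1)^2\le C\sigma^2,\qquad \mathbb E\Psi(\hat\theta)=O(\sigma^2).$$
Let $\bar g=g\mathbf 1\{|g|\le c\}$ and $M=\mathbb E_h[a(X)\psi_h\psi_h^\top]\succeq cI$. By (3) and H2,
$$\Psi(\hat\theta)=M\bar g+O\big(h^s+\min(|g|,1)^q\big).$$
Hence $\mathbb E\bar g=O(\sigma^q)$. The constant coefficient of $g$ is $e(x)=\hat\tau(x)-\tau(x)$, so uniformly in $x$,
$$\mathbb E\langle e(x)\rangle=O(\sigma^q),\qquad\mathbb E\langle e(x)\rangle^2\le C\sigma^2.\tag{4}$$

**The calibration step.** Let $H$ be the CDF of $V-\hat\tau(X)$ given the fitting data, and let $\bar e=\mathbb E_X|\langle e(X)\rangle|$. For $0\le t\le1/(2L)$, H3 gives
$$H(t)-p\ge t/L-C\bar e,\qquad p-H(-t)\ge t/L-C\bar e.$$
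By monotonicity, $|\langle Q\rangle|\le C(|H(Q)-p|+\bar e)$. Since $H(Q)$ is a uniform order statistic, $\mathbb E(H(Q)-p)^2\le C/n$. Thus $\mathbb E\langle Q\rangle^2\le C\sigma^2$.

Now (3) and (4) give
$$\operatorname{cov}(x)=p+a(x)\,\mathbb E\langle Q\rangle+O(\sigma^q).$$
The marginal coverage is $p+O(1/n)$ and $a\ge1/L$. Integrating over $x$ shows that $\mathbb E\langle Q\rangle=O(\sigma^q)$, which proves the first bound. By (3), the disagreement probability at $x$ is $\mathbb E|F_x(\hat\tau(x)+Q)-p|\le C\sigma$, which proves the second. ∎

### A.3 Proof of Theorem 3

Call a quantity *negligible* if it is $O(e^{-c\lambda^4})$. Write $\mathbb E_j$ and $\|\cdot\|_j$ for $\mathbb E_{h_j}$ and $\|\cdot\|_{h_j}$. Put
$$\epsilon=\sigma_0,\qquad b_j=\lambda^3h_j^s=2^{-js}\epsilon,\qquad\rho=\lambda\sum_{i=1}^Jb_iw_i^{r-1}.$$
The definitions give $J=O(\lambda)$, $N_j\sigma_j^2\ge\lambda^4$ and $\epsilon\le w_j$. Since $w_j$ grows geometrically, they also give
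$$\sum_{i\le J}w_i^{r-k}\le C/\lambda\quad(1\le k\le\ell),\qquad c\epsilon^r\le\rho\le C\epsilon.\tag{5}$$

Fix $x$. The expected number of points of a batch in $B_j$ is at least $cnh_j^d/\lambda$. So the probability that some batch has too few points is negligible. For the analysis we extend each batch to an infinite i.i.d. sequence.

**Step 1: the pilot and the matrices.** Put $t=\tau-\tilde\theta$ and $t^*=\theta_x-\tilde\theta\in\Theta$. By H2, $\|t-t^*\|_j\le b_j$. By Lemma 1, $\|t\|_0\le\epsilon$ except with negligible probability. Condition on such a pilot.

For $z\in B_0$, let $G_z$ be the CDF of $W$ given $X=z$, and let $a_k(z)=G_z^{(k)}(0)/k!$. By H3, $|a_k|\le L$ and $a_1\ge1/L$. Taylor's formula and the moment conditions on $K_k$ give
$$\mathbb E[K_{k,j}(W)\mid X=z]=a_k(z)+O(w_j^{r-k}),\tag{6}$$
$$p=G_z(t(z))=G_z(0)+\sum_{k=1}^\ell a_k(z)t(z)^k+O(\epsilon^r).\tag{7}$$

Let $M_j=\mathbb E_j[a_1(X)\psi_j\psi_j^\top]\succeq cI$. By (6), the bias of $\widehat M_j$ is $O(1/\lambda)$. By Hoeffding's inequality, its deviation from its mean is $O(\sigma_j/w_j)=O(\lambda^{-3})$, except with negligible probability. Condition also on matrices with $\|\widehat M_j-M_j\|\le C/\lambda$ for all $j$.

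Define $\mathcal R_j\phi=\psi_j^\top\widehat M_j^{-1}\mathbb E_j[\psi_j(X)\phi(X)]$. Then
$$\|\mathcal R_j\phi\|_j\le C\|\phi\|_j,\qquad\|\theta-\mathcal R_j(a_1\theta)\|_j\le\frac C\lambda\|\theta\|_j\quad(\theta\in\Theta).\tag{8}$$
Summing (6) in (1), and using $U_{k,0}=0$, gives for $z\in B_j$
$$\int\Gamma_j(z,v)\,dG_z(v)=\sum_ka_k(z)U_{k,j}(z)+\sum_{i\le j}\sum_k(U_{k,i}-U_{k,i-1})(z)\,O(w_i^{r-k}).\tag{9}$$
The $O(\cdot)$ factors are deterministic under our conditioning.

**Step 2: clipping has negligible effect.** We claim that, for a constant $D$, every run satisfies $\|u_j\|_j\le D\sigma_j$ for all $j$, except with negligible probability. Suppose this holds for all polynomials computed before $u_j$. Then on $B_j$,
$$|\Gamma_{j-1}|\le CJ\sum_k(D/\lambda^3)^k=O(\lambda^{-2}).$$
The summands in (2) are thus bounded. By Hoeffding's inequality, their average is within $\sigma_j$ of its mean, except with negligible probability.

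By (5), (7) and (9), the conditional mean of $\mathbf 1\{W\le0\}+\Gamma_{j-1}(X,W)-p$ given $X=z$ is
$$a_1(z)u_{j-1}(z)+O(\epsilon)+o(\sigma_j),$$
uniformly in $j$ and $z\in B_j$. Only the last term depends on $D$. Now (8) gives $\|u_j\|_j\le C\sigma_j+o(\sigma_j)$, with $C$ independent of $D$. Taking $D=2C$ and a union bound over the $O(\lambda)$ steps proves the claim.

In particular, $\sup_v|\Gamma_J(x,v)|=O(\lambda^{-2})$ except with negligible probability. On this event there is no clipping.

We also need a deterministic bound. All kernels are bounded by $n^C$. If the runs of depth $m-1$ satisfy $\|u_i^{(k)}\|_i\le Z$, then (2) gives
$$\|u_j\|_j\le n^C\Big(1+Z^\ell+\max_{i<j}\|u_i\|_i\Big).$$
The depth is bounded and $J=O(\lambda)$, so $|\Gamma_J(x,\cdot)|\le e^{C\lambda^2}$ always. Clipping therefore changes the mean by a negligible amount.

**Step 3: the mean of a run.** Let bars denote expectations under our conditioning. Write $\bar u_j$ for a run of depth $m$, and $\bar u_j'$ for a run of depth $m-1$. Independence of the runs gives $\bar U_{1,i}=\bar u_i$ and $\bar U_{k,i}=(\bar u_i')^k$ for $k\ge2$. Each average in (2) uses a new batch, so
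$$\bar u_{j+1}=\bar u_j-\mathcal R_{j+1}\phi_j,\qquad\phi_j(z)=G_z(0)-p+\int\bar\Gamma_j(z,v)\,dG_z(v).\tag{10}$$

Put $\gamma_{m,j}=b_j+\rho+\epsilon^{m+1}$. Note that $\gamma_{m,j}\le C\epsilon$ and $\gamma_{m,j}\le2^s\gamma_{m,j+1}$. We prove by induction on the depth $m$ that
$$e_j:=\|\bar u_j-t\|_j\le C_m\gamma_{m,j}\qquad(0\le j\le J).\tag{11}$$
For $m=0$ this follows from $\|t\|_0\le\epsilon$.

Let $m\ge1$. For $k\ge2$, the induction hypothesis gives $\|(\bar u_i')^k-t^k\|_i\le C\epsilon^{k-1}\gamma_{m-1,i}$. We have $\epsilon\gamma_{m-1,j}\le\gamma_{m,j}$. Moreover, by $\epsilon\le w_i$ and (5),
$$\sum_i\epsilon^{k-1}\gamma_{m-1,i}w_i^{r-k}\le\sum_ib_iw_i^{r-1}+(\epsilon\rho+\epsilon^{m+1})\sum_iw_i^{r-k}\le C\gamma_{m,j}.$$
Take expectations in (9), subtract (7), and use $\epsilon^r\le C\rho$. This yields
$$\|\phi_j-a_1(\bar u_j-t)\|_j\le C\gamma_{m,j}+C\sum_{i=1}^j(e_i+e_{i-1})w_i^{r-1}.\tag{12}$$

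We now induct on $j$, starting from $e_0\le b_0$. Suppose that $e_i\le D\gamma_{m,i}$ for $i\le j$, where $D\ge1$. By (5) and the definition of $\rho$, the sum in (12) is at most $CD\gamma_{m,j}/\lambda$. With $\theta=\bar u_j-t^*\in\Theta$, equation (10) reads
$$\bar u_{j+1}-t^*=\big(\theta-\mathcal R_{j+1}(a_1\theta)\big)-\mathcal R_{j+1}(\phi_j-a_1\theta).$$
By (8), (12) and $\|t-t^*\|_j\le b_j$,
$$e_{j+1}\le(C'+CD/\lambda)\gamma_{m,j+1},$$
with $C'\ge1$ independent of $D$. Taking $D=2C'$ proves (11) for large $n$.

At depth $\ell$ we have $\epsilon^{\ell+1}\le\epsilon^r\le C\rho$. So (11) and (12) give $|\phi_J(x)|\le C(b_J+\rho)$. The choice of $J$ gives $nh_J^d\le\lambda^C$, and hence $b_J\le\lambda^Cn^{-s/d}$. The sequence $b_iw_i^{r-1}$ is geometric, so it is largest at an end of its range:
$$\rho\le\lambda J\max\big(b_0w_0^{r-1},\,b_Jw_J^{r-1}\big)\le\lambda^Cn^{-\beta_\star}.$$

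Let $\mu(x)=\int\Pi(x,v)\,dF_x(v)$. Removing the conditioning and using Step 2, we conclude that
$$\sup_x|\mathbb E\mu(x)-p|\le\lambda^Cn^{-\beta_\star}.\tag{13}$$

**Step 4: calibration.** Put $\zeta=\min(p,\alpha)/(2\lambda)$. Because of the clipping, $\Pi$ takes values in $[\zeta,1-\zeta]$ for large $n$. Given the fitting data, for $|y|\le\zeta$,
$$\mathbb P\big(\xi-\Pi(X,V)\le y\mid X=x\big)=\mu(x)+y.\tag{14}$$
The conditional CDFs of the rectified score thus have the same slope near zero.

Let $\bar\mu=\mathbb E_X\mu(X)$. We have
$$|\bar\mu-p|\le\lambda^{-3/2}+L\epsilon+\mathbb P_X\big(|\tilde\tau(X)-\tau(X)|>\epsilon\big),$$
and the last term has negligible expectation. By Markov's inequality, $|\bar\mu-p|\le\zeta/2$ except with negligible probability. By (14) and Hoeffding's inequality at $y=\pm\zeta$, also $|Q|\le\zeta$ except with negligible probability. Therefore, up to a negligible error,
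$$\operatorname{cov}(x)=\mathbb E\mu(x)+\mathbb E\big[Q\mathbf 1\{|Q|\le\zeta\}\big].$$
The second term does not depend on $x$. Integrating and using Theorem 1 shows that it equals $p-\mathbb E\bar\mu$, up to a negligible error. The coverage bound now follows from (13).

Finally, $|\Pi(x,v)-\mathbf 1\{v\le\tilde\tau(x)\}|\le C/\lambda$ for all $v$. When $|Q|\le\zeta$, the output is therefore $(-\infty,\tilde\tau(x)]$ unless $\xi$ lies within $C/\lambda$ of $0$ or $1$. Together with the pilot bound, this gives $\Delta\le C/\lambda$. ∎

### A.4 Proof of Theorem 4

Let $f$ be the Gaussian density with variance one and $p$-quantile zero. A *base law* has uniform $X$ and conditional density $f(v-\tau(x))$, with $\tau$ satisfying H2. Choose $L_0$ so that H3 holds for every density with $p$-quantile zero that is at least $f/2$ and has norm at most $\|f\|_{r-1}+1$. For a base law, write
$$\pi(x,u)=\mathbb P\big(\tau(x)+u\in A(x)\big).$$

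**Lemma 2.** *Let $(g_x)$ be a measurable family supported in a fixed bounded interval $I$, with $\|g_x\|_{r-1}\le1$ and $\int_{-\infty}^0g_x=\int_0^\infty g_x=0$. For every base law,*
$$\int\Big|\int\pi(x,u)g_x(u)\,du\Big|\,dx\le C_I\,\mathcal E.$$

*Proof.* Choose $\kappa\in(0,1]$ with $\kappa\le\min_If/2$. Partition $[0,1]^d$ into $M$ congruent cubes and give them independent random signs. Let $\varsigma(x)$ be the sign of the cube containing $x$. The law with conditional density $(f+\kappa\varsigma(x)g_x)(v-\tau(x))$ has quantile $\tau$ and belongs to $\mathcal P$. Write $\operatorname{cov}_\varsigma$ for the coverage under this law.

Fix $x$. The points $x,X_1,\dots,X_n$ lie in distinct cubes with probability at least $1-n^2/M$. On this event, averaging over the signs other than $\varsigma(x)$ gives the scores their base law. Hence
$$\Big|\mathbb E[\operatorname{cov}_\varsigma(x)\mid\varsigma(x)=\pm1]-\int\pi(x,u)(f\pm\kappa g_x)(u)\,du\Big|\le n^2/M.$$
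Subtracting the two cases gives $\kappa|\int\pi g_x|\le\mathbb E|\operatorname{cov}_\varsigma(x)-p|+n^2/M$. Integrate over $x$ and let $M\to\infty$. ∎

**Step 1: informative procedures have a jump at the quantile.** Fix smooth probability densities $\chi_-$ and $\chi_+$, supported in $[-1,0]$ and $[0,1]$ respectively. Put $\pi_\pm(x)=\int\pi(x,u)\chi_\pm(u)\,du$ and $\iota=\pi_--\pi_+$.

Let $(\chi_x)$ be a measurable family with bounded norm and bounded support. Apply Lemma 2 to a constant multiple of $\chi_x-\chi_-\int_{-\infty}^0\chi_x-\chi_+\int_0^\infty\chi_x$. This gives
$$\int\Big|\int\pi(x,u)\chi_x(u)\,du-\pi_-(x)\int_{-\infty}^0\chi_x-\pi_+(x)\int_0^\infty\chi_x\Big|\,dx\le C\mathcal E,\tag{15}$$
where $C$ depends on the two bounds.

Approximate $f\mathbf 1_{u\le0}$ and $f\mathbf 1_{u>0}$ within $\eta$ in $L^1$ by smooth compactly supported functions, and apply (15). Write $\bar\pi_\pm$ and $\bar\iota$ for integrals over $x$. Up to errors $O(\eta+C_\eta\mathcal E)$:

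- the marginal coverage equals $p\bar\pi_-+\alpha\bar\pi_+$, and it also equals $p$;
- the disagreement probability equals $p(1-\bar\pi_-)+\alpha\bar\pi_+$.

Combining these, the disagreement probability is
$$2\alpha p(1-\bar\iota)+O(\eta+C_\eta\mathcal E).$$
It is at most $\delta<2\alpha p$. Fix $\eta$ small. We may assume that $\mathcal E$ is below a small constant, since otherwise the theorem is immediate. Then $\bar\iota\ge2\iota_0$ for every base law, with a constant $\iota_0>0$.

**Step 2: comparison of neighboring laws.** Let $1/h$ be an integer with $n^{-1/d}\le h\le n^{-1/(2s+d)}$. Put $\sigma=(nh^d)^{-1/2}$, so that $h^s\le\sigma\le1$. Partition $[0,1]^d$ into cubes of side $h$ with lower corners $x_k$.

Fix a smooth function $\varphi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on a set of volume at least $1-\iota_0$. For $\omega\in\{0,1\}^{h^{-d}}$, let $P_\omega$ be the base law with
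$$\tau_\omega(x)=t\sum_k\omega_k\,\varphi\big((x-x_k)/h\big),\qquad t=c_0h^s.$$
Assumption H2 holds if $c_0\le1/2$ is small enough. Let $\mathcal U$ be the set where one of the rescaled bumps equals one. Since $|\iota|\le1$, Step 1 gives $\int_{\mathcal U}|\iota_\omega|\ge\iota_0$.

For $x\in\mathcal U$, let $\omega'$ be $\omega$ with the coordinate of the cube of $x$ flipped. Let $\Lambda=dP_\omega^{\otimes n}/dP_{\omega'}^{\otimes n}$. Under $P_{\omega'}$ and given the covariates, $\Lambda=e^{\nu Z-\nu^2/2}$. Here $Z$ is standard normal, $\nu^2\le t^2N$, and $N\sim\operatorname{Bin}(n,h^d)$ counts the points in that cube.

The conditional $k$th absolute moment of $\Lambda-1$ is at most $C_k\nu^ke^{C_k\nu^2}$. We have $\nu^2\le(t/\sigma)^2N/(nh^d)$ and $t\le\sigma$. The exponential moments of $N/(nh^d)$ are bounded because $nh^d\ge1$. Thus, for every fixed $k\ge1$,
$$\|\Lambda-1\|_{L^k(P_{\omega'})}\le C_k\,t/\sigma.\tag{16}$$

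Fix a smooth even function $\chi$ supported in $[-1,1]$, equal to one on $[-1/2,1/2]$, with integral zero. For $2t\le w\le1$, the function $\chi_w=w^{r-1}\chi(\cdot/w)$ satisfies $\|\chi_w\|_{r-1}\le C$. Define
$$T=\int_{A(x)}\chi_w\big(v-\tau_{\omega'}(x)\big)\,dv.$$
Let $\operatorname{Av}$ denote the average over $\omega$ of the integral over $x\in\mathcal U$. It is invariant under $(\omega,x)\mapsto(\omega',x)$.

The function $\chi_w$ has integral zero on each half-line, so (15) gives $\operatorname{Av}|\mathbb E_{\omega'}T|\le C\mathcal E$. Under $P_\omega$, the test function is shifted by $\pm t$ relative to the quantile. Its two half-line integrals are then $\pm tw^{r-1}$ and $\mp tw^{r-1}$. So (15) also gives
$$\operatorname{Av}|\mathbb E_\omega T|\ge\iota_0tw^{r-1}-C\mathcal E.$$
Together,
$$\iota_0\,t\,w^{r-1}\le C\mathcal E+\operatorname{Av}\big|\mathbb E_{\omega'}[(\Lambda-1)T]\big|.\tag{17}$$
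The constants in (16) and (17) do not depend on $c_0$.

**Step 3: proof of (a).** Since $|T|\le Cw^r$, the last term of (17) is at most $Cw^rt/\sigma$. Take $w=c_1\sigma$ with $c_1$ small, and then $c_0\le c_1/2$. We obtain
$$\mathcal E\ge c\,h^s\sigma^{r-1}.$$
The choice $1/h=\lceil n^{1/(2s+d)}\rceil$ gives the rate $n^{-sr/(2s+d)}$. The choice $1/h=\lfloor n^{1/d}\rfloor$ gives $n^{-s/d}$.

**Step 4: proof of (b) and (c).** For $r=1$ both follow from (a), so let $r>1$. Take $w=1$. Let $G(u)$ be $|u|^q$ multiplied by a smooth nonnegative cutoff that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Then $\|G'\|_{r-1}\le C$, and $G'$ has integral zero on each half-line. By Lemma 2, the variable
$$T'=\int_{A(x)}G'\big(v-\tau_{\omega'}(x)\big)\,dv$$
satisfies $\operatorname{Av}|\mathbb E_{\omega'}T'|\le C\mathcal E$.

For a threshold rule with threshold $\tau_{\omega'}(x)+u$, we have $T'=G(u)$ and $|T|\le C|u|\mathbf 1\{|u|\le1\}$. Hence $|T|^q\le CT'$.

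For a general procedure, let $S$ be the set of $u$ with $\tau_{\omega'}(x)+u\in A(x)\triangle A^\star(x)$, where $A^\star$ is the oracle set of $P_{\omega'}$. Put $S_1=S\cap[-1,1]$ and $S_2=S\cap\{1<|u|\le2\}$. Both $\chi$ and $G'$ integrate to zero on $(-\infty,0]$, so we may subtract the indicator of $A^\star(x)$ in the definitions of $T$ and $T'$. This gives
$$|T|^q\le C\operatorname{Leb}(S_1)^q\le C\int_{S_1}|u|^{q-1}du\le CT'+C\operatorname{Leb}(S_2).$$
The middle inequality holds because, among sets of a given measure, a centered interval minimizes the integral. Since $f$ is bounded below on $[-2,2]$, we have $\operatorname{Av}\mathbb E_{\omega'}\operatorname{Leb}(S_2)\le C\mathcal G$.

Let $\mathcal E'=\mathcal E$ in case (b), and $\mathcal E'=\mathcal E+\mathcal G$ in case (c). In both cases $\operatorname{Av}\mathbb E_{\omega'}|T|^q\le C\mathcal E'$. Apply Hölder's inequality in (17), using (16) with $k=q/(q-1)$:
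$$\iota_0t\le C\mathcal E'+C(\mathcal E')^{1/q}\,t/\sigma.$$
Therefore $\mathcal E'\ge c\min(h^s,\sigma^q)$. Taking $1/h=\lceil n^{q/(2s+dq)}\rceil$ gives $\mathcal E'\ge cn^{-\beta_{\rm thr}}$. ∎
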